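# ReSync beyond Uniform Outliers: Matching $p^4q$ Bounds for Short Steps on Graphs of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

ReSync, due to Liu, Li and So, recovers $n$ rotations from corrupted relative measurements by a spectral initialization followed by Riemannian subgradient steps. It is known to converge when the outliers are exactly uniform on $\mathrm{SO}(d)$ and $p^7q^2\gtrsim\log n/n$, where $q$ is the observation ratio and $p$ the ratio of true observations. We determine how far this condition can be improved when the outliers are only assumed to be centered, symmetric under inversion, and not concentrated near the truth. Throughout, $d$ is fixed and the average degree is at least $n^\alpha$ for a fixed $\alpha>0$.

For every such outlier law, $p^4q\gtrsim\log n/n$ suffices for linear convergence, at a rate independent of $n$, $p$ and $q$. This is optimal up to a constant factor for steps that move each rotation by at most a small constant. We construct laws under which every such run fails when $p^4q\lesssim\log n/n\lesssim p^2q$. These laws can be arbitrarily close to uniform in total variation and can share any finite number of moments with the uniform law. For them and for small $p$, the radius of weak sharpness has exact order $p$, and the least-unsquared estimator is inconsistent.

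## 1 Introduction

Robust rotation synchronization asks for rotations $X_1^\star,\dots,X_n^\star\in\mathrm{SO}(d)$, given incomplete and partly wrong measurements of $X_i^\star X_j^{\star\top}$. It is a basic step in structure from motion [7]. We study the model in which, independently for each $i<j$,

$$
Y_{ij}=X_i^\star Z_{ij}X_j^{\star\top},\qquad
Z_{ij}=\begin{cases}I&\text{with probability }pq,\\ \text{a sample from }\nu&\text{with probability }(1-p)q,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

The three cases are inliers, outliers and missing observations. The outlier law $\nu$ is a probability measure on $\mathrm{SO}(d)$. Taking $\nu$ to be the uniform (Haar) measure gives the usual random corruption model.

Liu, Li and So [1] introduced ReSync for the least-unsquared problem

$$
\min_{X\in\mathrm{SO}(d)^n}\ f(X):=\sum_{ij\in\mathcal E}\|X_i-Y_{ij}X_j\|_F,\tag{2}
$$

where $\mathcal E$ is the set of observed unordered pairs. For Haar outliers they proved linear convergence, with factor $1-pq/16$, when $p^7q^2=\Omega(\log n/n)$. Their proof shows that $f$ is weakly sharp within distance $\mathcal O(p)$ of the truth. They observe that the initializer is guaranteed to reach this region when $p^4q=\Omega(\log n/n)$, and they list the sample complexity and the outlier model as limitations.

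The radius $\mathcal O(p)$ and the condition on $p^4q$ might look like artifacts of that proof. We show that both are the true limits once the Haar assumption is relaxed, however slightly in total variation.

**Related works.** Wang and Singer [2] introduced (2). They proved that its semidefinite relaxation is exact for Haar outliers when $p$ exceeds a constant. Methods based on cycle consistency allow $p\to0$ [3, 4, 5]. For Haar outliers, the method of [5] with cycles of length $\ell$ needs $n/\log n$ of order $q^{-(\ell-1)/(\ell-2-\epsilon)}p^{-7(\ell-1)/(3\ell-6)}$. For $\ell\ge4$ this has a better exponent in $p$, and a worse one in $q$, than our general upper bound. We know of no published improvement of the condition of [1] for ReSync, and of no lower bound specific to it.

Local minima and spurious fixed points of least-unsquared rotation averaging were exhibited in deterministic examples [6, 7]. Our obstruction occurs with high probability for independent centered outliers. Its geometric source is familiar from the theory of Fréchet means, where curvature can make the Hessian of an expected loss degenerate [8].

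Several of our tools are borrowed. We follow [1] in tracking two error norms at once, and we use geometrically decaying steps as in [1, 9]. The analysis of the initializer combines the leave-one-out method [10, 11, 12] with a Neumann series as in [13].

**Main contributions.** We assume that $d$ is fixed and $nq\ge n^\alpha$. Section 2.2 defines the *admissible* laws, which include Haar measure. To each admissible law that is isotropic and supported away from $I$, it attaches a curvature $\beta(\nu)$. Such a law is *repelling* if $\beta<0$ and *attracting* if $\beta>0$.

- **(S.1) Upper bound.** For every admissible law, ReSync converges at a constant linear rate when $p^4q=\Omega(\log n/n)$ (Theorem 1).
- **(S.2) Matching lower bound.** For every repelling law, ReSync fails when $p^4q\le c\log n/n$ and $p^2q\ge C\log n/n$. This holds for every step-size rule, adaptive or not, that moves each block by at most a small constant per iteration (Theorem 2).
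- **(S.3) The role of the sign.** For every attracting law and $p\le1/2$, the weaker condition $p^2q=\Omega(\log n/n)$ suffices (Theorem 3).
- **(S.4) Weak sharpness.** For repelling laws, small $p$ and $p^2q=\Omega(\log n/n)$, the radius of weak sharpness is $\Theta(p)$, and all global minimizers of (2) are far from the truth (Theorem 5).
- **(S.5) Examples.** Repelling laws exist arbitrarily close to Haar measure in every dimension. Errors of $\pm90^\circ$ in the plane are repelling, and so are errors of $120^\circ$ about a random axis in space (Section 4).

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\operatorname{skew}V=(V-V^\top)/2$, $\operatorname{sym}V=(V+V^\top)/2$, and $D=d(d-1)/2$. Let $R^\star\in\mathrm{SO}(d)$ minimize $\sum_i\|X_i-X_i^\star R\|^2$. As in [1], $\operatorname{dist}_1$, $\operatorname{dist}$ and $\operatorname{dist}_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $(\|X_i-X_i^\star R^\star\|)_i$. For a tuple $v$ of $n$ matrices or scalars, $\bar v$ is its mean, $|v|_r=(n^{-1}\sum_i\|v_i\|^r)^{1/r}$, and $|v|_\infty=\max_i\|v_i\|$.

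The inlier and outlier edge sets are $\mathcal A$ and $\mathcal B$. The neighborhoods of $i$ in $\mathcal A,\mathcal B,\mathcal E$ are $\mathcal A_i,\mathcal B_i,\mathcal E_i$. We set $Z_{ji}=Z_{ij}^\top$, $Z_{ii}=0$, and

$$
b=npq,\qquad \kappa=\sqrt{\frac{\log n}{np^2q}} .
$$

Thus $\kappa b=\sqrt{nq\log n}$, and $np^4q=\log n$ exactly when $\kappa=p$.

## 2 Algorithm and Setup

### 2.1 ReSync

**Initialization.** The procedure SpectrIn of [1] computes the $d$ leading eigenvectors of $Y$, scaled to form $\Phi\in\mathbb R^{nd\times d}$ with $\Phi^\top\Phi=nI$. A second candidate is obtained by negating the last column. The candidate closer to $\mathrm{SO}(d)^n$ is projected onto that set, which gives $X^0$.

**Riemannian subgradient update.** The function $f$ is convex on $\mathbb R^{nd\times d}$. Its subgradients have blocks $\sum_{j\in\mathcal E_i}V_{ij}$, where $\|V_{ij}\|\le1$, $V_{ji}=-Y_{ij}^\top V_{ij}$, and

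$$
V_{ij}=\frac{X_i-Y_{ij}X_j}{\|X_i-Y_{ij}X_j\|}\quad\text{whenever the residual is nonzero.}
$$

With the tangent projection $\mathcal P_X(V)=\operatorname{skew}(VX^\top)X$, ReSync iterates

$$
\xi_i^k=\sum_{j\in\mathcal E_i}\mathcal P_{X_i^k}(V_{ij}),\qquad X_i^{k+1}=\operatorname{Retr}_{X_i^k}(-\mu_k\xi_i^k),\qquad \mu_k\ge0 .
$$

Our results hold for every choice of subgradient. The QR retraction of [1] enters only through the bound

$$
\|\operatorname{Retr}_X(\zeta)-X-\zeta\|\le M\|\zeta\|^2\quad\text{for tangent }\zeta\text{ with }\|\zeta\|\le1. \tag{3}
$$

By compactness, every smooth retraction satisfies (3) for some $M\ge1$.

### 2.2 Outlier Laws

Let $Z\sim\nu$ and $F(Z)=\|I-Z\|$. We call $\nu$ **admissible** if

- (A1) $Z^\top$ has the same law as $Z$;
- (A2) $\mathbb EZ=0$;
- (A3) for some $K$, $\ \mathbb P(F\le t)\le Kt^{\min\{d-1,2\}}$ for all $t>0$.

Haar measure is admissible, since its small balls have mass of order $t^D$.

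We call $\nu$ **isotropic** if it is invariant under conjugation by $\mathrm O(d)$. This implies (A1), because every rotation is conjugate in $\mathrm O(d)$ to its transpose. We call $\nu$ **separated** if $F\ge\tau$ almost surely for some $\tau>0$. This implies (A3). For an admissible, isotropic and separated law, define

$$
\beta=\frac1d\,\mathbb E\frac{\operatorname{tr}Z}{F}-\frac1D\,\mathbb E\frac{\|\operatorname{skew}Z\|^2}{F^3}.\tag{4}
$$

Such a law is **repelling** if $\beta<0$ and **attracting** if $\beta>0$.

To interpret $\beta$, note that isotropy gives, for skew-symmetric $A$,

$$
\mathbb E\frac ZF=\frac1d\,\mathbb E\Big[\frac{\operatorname{tr}Z}F\Big]I,\qquad
\mathbb E\frac{\langle Z,A\rangle\operatorname{skew}Z}{F^3}=\frac1D\,\mathbb E\Big[\frac{\|\operatorname{skew}Z\|^2}{F^3}\Big]A.\tag{5}
$$

Indeed, invariance under signed permutations forces the first matrix and the second linear map to be scalar, and taking traces identifies the scalars. Now differentiate $\|e^{tA}-Z\|=(2d-2\langle e^{tA},Z\rangle)^{1/2}$ twice. By (A1) and (5),

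$$
\mathbb E\|e^{tA}-Z\|=\mathbb EF+\tfrac12\beta t^2+\mathcal O(|t|^3)\qquad(\|A\|=1).\tag{6}
$$

So $\beta$ is the curvature of the expected outlier loss at the truth. For Haar measure this loss is constant. In a Euclidean space it would be convex.

### 2.3 Coordinates for the Analysis

Put $U_i=X_i^{\star\top}X_i$, $u_i=U_i-\bar U$ and $\delta(U)=\max_{i,j}\|U_i-U_j\|$. In these coordinates $Y_{ij}$ becomes $Z_{ij}$, and we express $V_{ij}$ and $\xi_i$ in them too. Since $R^\star$ is a rotation nearest to $\bar U$, we have $\|U_i-R^\star\|\le2\|u_i\|$. Hence

$$
|u|_\infty\le\delta\le2|u|_\infty,\qquad \delta/2\le\operatorname{dist}_\infty\le2|u|_\infty,\qquad \operatorname{dist}_1\le2\sum_i\|u_i\|.\tag{7}
$$

For $ij\in\mathcal A$, let $e_{ij}=V_{ij}$ if $U_i\ne U_j$, and $e_{ij}=\mathcal P_{U_i}(V_{ij})$ otherwise. Then

$$
e_{ji}=-e_{ij},\qquad\|e_{ij}\|\le1,\qquad\langle e_{ij},u_i-u_j\rangle=\|u_i-u_j\|.\tag{8}
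$$

Define the inlier and outlier forces

$$
G_i=\frac1b\sum_{j\in\mathcal A_i}e_{ij},\qquad h_i=\sum_{j\in\mathcal B_i}\mathcal P_{U_i}(V_{ij}).
$$

Every orthogonal $Q$ satisfies

$$
\operatorname{sym}(I-Q)=\tfrac12(I-Q)^\top(I-Q).\tag{9}
$$

It follows that $\|\mathcal P_{U_i}(V_{ij})-e_{ij}\|\le\delta/2$ on inlier edges. With high probability all inlier degrees are at most $2b$ (Appendix A), and then

$$
\bar G=0,\qquad|G|_\infty\le2,\qquad|\xi-h|_\infty\le2b,\qquad|\xi-bG-h|_\infty\le b\,\delta.\tag{10}
$$

## 3 Main Results

> **Standing assumptions.** The data follow (1). The dimension $d\ge2$, the law $\nu$ and $\alpha\in(0,1]$ are fixed, $nq\ge n^\alpha$, and $n$ is sufficiently large. Positive constants $c,C$ depend only on $d,\nu,\alpha$ and $M$, and may change from line to line. "With high probability" means with probability $1-\mathcal O(1/n)$.

**Theorem 1 (overall upper bound).** *Let $\nu$ be admissible. There are constants $c,C$ and $\gamma\in(0,1)$ such that the following holds. Let $\sigma\in(0,c]$ and suppose that*

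$$
p^4q\ge C\sigma^{-2}\,\frac{\log n}n .
$$

*Then, with high probability, ReSync with $\mu_k=\sigma\gamma^k/(nq)$ satisfies*

$$
\operatorname{dist}_\infty(X^k,X^\star)\le C\sigma p\,\gamma^k\qquad\text{for all }k\ge0 .
$$

The condition of [1] forces $nq\ge\sqrt n$, so Theorem 1 covers its whole range. It also reduces the iteration count for accuracy $\epsilon$ from $\mathcal O((pq)^{-1}\log(1/\epsilon))$ to $\mathcal O(\log(1/\epsilon))$.

**Theorem 2 (overall lower bound).** *Let $\nu$ be repelling. There are constants $c,C$ such that the following holds. Suppose that*

$$
p^2q\ge C\,\frac{\log n}n\qquad\text{and}\qquad p^4q\le c\,\frac{\log n}n .
$$

*Then, with high probability, every run of ReSync with $\mu_k|\xi^k|_\infty\le c$ for all $k$ satisfies*

$$
\operatorname{dist}_\infty(X^k,X^\star)\ge c\min\Big\{1,\ \kappa\prod_{l<k}(1+c\,nq\,\mu_l)\Big\}\qquad\text{for all }k\ge0 .
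$$

The initial error is of order $\kappa$ by Theorem 4 below. So the iterations never improve on it by more than a constant factor. If $\sum_k\mu_k=\infty$, they drive the error up to a constant.

The step sizes may depend on the data, and even on $X^\star$. Since $|\xi^k|_\infty\le2nq$ with high probability, the step restriction holds whenever $\mu_k\le c/(2nq)$. This includes the steps of Theorem 1 for small $\sigma$, and the steps $\mu_k=\mathcal O(p^2/n)$ analyzed in [1] for small $p$.

**Theorem 3 (attracting laws).** *Let $\nu$ be attracting. There are constants $c_0,C$ and $\gamma\in(0,1)$ such that the following holds if $p\le1/2$ and $p^2q\ge C\log n/n$. With high probability, ReSync with*

$$
\mu_k=\min\Big\{\frac1{2\beta nq},\ \frac{c_0\gamma^k}{npq}\Big\}
$$

*satisfies $\operatorname{dist}_\infty(X^k,X^\star)\le C\gamma^k$ for all $k\ge0$.*

The proofs compare two forces on a block at distance $r$ from the truth. The inliers pull it back with force of order $npq$, whatever $r$ is. Repelling outliers push it away with force of order $nqr$. These balance at $r\asymp p$, and the initializer lands at $r\asymp\kappa$. The next three subsections make this precise.

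### 3.1 Two-Sided Analysis of SpectrIn

**Theorem 4 (initialization).** *Let $\nu$ be admissible and $\kappa\le c$. With high probability there is $O\in\mathrm{SO}(d)$ such that*

$$
\max_i\Big\|U_i^0O^\top-I-\frac1b\sum_j\operatorname{skew}Z_{ij}\Big\|\le C\kappa^2,\tag{11}
$$

*and $\delta(U^0)\le C\kappa$. If moreover $p\le1/2$ and $\mathbb P(Z\ne Z^\top)>0$, then $\delta(U^0)\ge c\kappa$ with high probability.*

Every repelling law has $\mathbb P(Z\ne Z^\top)>0$. Indeed, $1/F$ is an increasing function of the centered variable $\operatorname{tr}Z$, so the first term of (4) is nonnegative.

**Proof outline of Theorem 4.** We expand the eigenvectors in powers of the noise matrix. A leave-one-out recursion bounds every block of the $k$-th term by $\mathcal O((C\kappa)^k)$. Projection onto $\mathrm{SO}(d)$ keeps the skew part of the first-order term, and the Berry–Esseen theorem shows that this part is of order $\kappa$ at some nodes. The full proof is in Appendix B.

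### 3.2 The Radius of Weak Sharpness

**Theorem 5 (weak sharpness).** *Let $\kappa\le c$.*

*(a) If $\nu$ is admissible, then with high probability*

$$
f(X)-f(X^\star)\ge\frac{npq}{16}\operatorname{dist}_1(X,X^\star)\quad\text{whenever }\operatorname{dist}_\infty(X,X^\star)\le cp .
$$

*(b) Let $\nu$ be repelling and let $t\in[Cp,c]$. With high probability there is $X$ with*

$$
\operatorname{dist}_\infty(X,X^\star)\le2t\quad\text{and}\quad f(X)\le f(X^\star)-c\,n^2q\,t^2 .
$$

*If $p$ is below a sufficiently small constant, then with high probability every global minimizer $\widehat X$ of (2) has $\operatorname{dist}(\widehat X,X^\star)=\Omega(\sqrt n)$.*

For a repelling law and a fixed small $p$, the spectral estimator is therefore consistent as $n\to\infty$, while the exact minimizer of (2) is not.

**Proof outline of Theorem 5.** For (a), edge expansion bounds the inlier part of $f$ from below, and the next lemma controls the outlier part. For (b), we rotate half of the nodes by $e^{tA}$ and use (6). Appendix C contains the proofs of the theorem and the lemma.

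**Lemma 1 (size of the outlier force).** *Let $\nu$ be admissible and let $\delta_0\in(0,1]$ be deterministic. With high probability, $|h|_\infty\le Cb\,(\delta_0/p+\kappa)$ for all $U$ with $\delta(U)\le\delta_0$.*

### 3.3 Convergence Analysis and Proofs of Theorems 1–3

We need a norm that controls every block and in which the random fluctuations act as small operators. The $\ell_\infty$ norm has only the first property, and the $\ell_2$ norm only the second. Let $L$ be a sufficiently large constant, and set

$$
m=\frac{\log n}L,\qquad\Lambda=n^{1/m}=e^L,\qquad N(v)=\max\{|v|_m,\ 64|v|_2\}.
$$

Then $N$ is a norm, it is monotone in the block norms $\|v_i\|$, and

$$
|v|_\infty/\Lambda\le N(v)\le64|v|_\infty,\qquad N(v-\bar v)\le2N(v).\tag{12}
$$

Put $\theta=2^{-16}/\Lambda$ and $\gamma=1-\theta/(32\Lambda)$. The following two propositions are proved in Appendix D. Both hold uniformly in $U$, so they apply to iterates that depend on the data.

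**Proposition 1 (inliers contract).** *Let $\kappa\le1$. With high probability, for all $U$, all $R\ge N(u)$ and all $s\in[0,\theta R]$,*

$$
N(u-sG)\le R-\frac s{8\Lambda}.
$$

**Proposition 2 (outliers act linearly).** *Let $\nu$ be repelling or attracting. There is a constant $\delta_1>0$ such that, with high probability, for all $U$ with $\delta(U)\le\delta_1$,*

$$
h=nq\big((1-p)\beta u+w\big)+g,\qquad N(w)\le\frac{|\beta|}{16}N(u),\qquad|g|_\infty\le C\kappa b .
$$

In the next three proofs we drop the index $k$, mark the next iterate by $+$, and write $s=b\mu$ and $t=nq\mu$.

**Proof of Theorem 1.** Let $R_k=\sigma p\gamma^k/\theta$, so that $s=\theta R_k$. We show by induction that $N(u^k)\le R_k$. The hypothesis makes $\kappa$ at most a small multiple of $\sigma p$, so Theorem 4 gives the case $k=0$.

Suppose that $N(u)\le R=R_k$. Then $\delta(U)\le\delta_0:=2\Lambda R_0\le C\sigma p$, and Lemma 1 gives $|h|_\infty\le C\sigma b$. For small $\sigma$, (10) now gives $\mu|\xi|_\infty\le3s\le3\sigma$. By (3) and (10),

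$$
U^+=U-sG+E,\qquad|E|_\infty\le C\sigma s .
$$

Subtract the mean, and apply Proposition 1 and (12). For small $\sigma$,

$$
N(u^+)\le R-\frac s{8\Lambda}+C\sigma s\le R-\frac s{16\Lambda}\le\gamma R .
$$

Finally, $\operatorname{dist}_\infty(X^k,X^\star)\le2\Lambda R_k$ by (7) and (12). ∎

**Proof of Theorem 2.** The hypotheses let us assume that $\kappa$ and $p/\kappa$ are below any prescribed constants. In particular $p\le1/2$. We may also assume that

$$
\mu|\xi|_\infty\le\ell_0:=\min\{1/(32M),\ \delta_1/8\}.
$$

*Steps near the truth.* Suppose that $\delta(U)\le\delta_1$ and $N(u)\ge C_1p$, where $C_1$ is a large constant. By Proposition 2 and (10),

$$
\xi=nq\big((1-p)\beta u+w'\big),\qquad N(w')\le\frac{|\beta|}{16}N(u)+Cp\le\frac{|\beta|}8N(u).
$$

In particular $N(\xi)\le2|\beta|nq\,N(u)$. By (3), $U^+=U-\mu\xi+E$ with $\|E_i\|\le M\ell_0\mu\|\xi_i\|$. Hence $N(E)\le t|\beta|N(u)/16$.

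Since $\beta<0$, the vector $u^+$ equals $(1+t(1-p)|\beta|)u$ plus the centered version of $E-tw'$. By (12),

$$
N(u^+)\ge\Big(1+t|\beta|\Big(\frac12-\frac14-\frac18\Big)\Big)N(u)=\Big(1+\frac{t|\beta|}8\Big)N(u).\tag{13}
$$

*Steps far from the truth.* By (3), each block moves by at most $2\ell_0\le\delta_1/4$. So $\delta(U)>\delta_1$ implies $\delta(U^+)>\delta_1/2$, and therefore

$$
N(u^+)\ge r_*:=\frac{\delta_1}{4\Lambda}.\tag{14}
$$

*Induction.* Theorem 4, (7) and (12) give $N(u^0)\ge c_1\kappa$ for a constant $c_1>0$. Choose the constants in the hypotheses so that $C_1p\le c_1\kappa\le r_*$. Then (13) and (14) give, by induction,

$$
N(u^k)\ge\min\Big\{r_*,\ c_1\kappa\prod_{l<k}\Big(1+\frac{|\beta|nq\mu_l}8\Big)\Big\}\ge C_1p .
$$

The theorem follows because $\operatorname{dist}_\infty\ge N(u)/128$. ∎

**Proof of Theorem 3.** Let $r\le\delta_1/(2\Lambda)$ be a small constant, and set $R_k=r\gamma^k$ and $c_0=\theta r/2$. Then $2s\le\theta R_k$ and $t\beta\le1/2$, and at least one of these is an equality. Theorem 4 gives $N(u^0)\le r$ for small $\kappa$.

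Suppose that $N(u)\le R=R_k$. Proposition 2 and (10) give $\mu|\xi|_\infty\le C(s+t\beta R)\le Cr$. Together with (3), they yield

$$
u^+=\tfrac12(u-2sG)+\tfrac12\big[(1-2t(1-p)\beta)u-2t(w-\bar w)\big]+E-\bar E,
$$

where $|E|_\infty\le C(r+\kappa)(s+t\beta R)$. The term in square brackets has $N$-norm at most $(1-3t\beta/4)R$. Applying Proposition 1 with step $2s$, and taking $r$ and $\kappa$ small, we get

$$
N(u^+)\le R-\frac s{8\Lambda}-\frac38t\beta R+C(r+\kappa)(s+t\beta R)\le R-\frac s{16\Lambda}-\frac{t\beta R}4\le\gamma R .
$$

The conclusion follows from (7) and (12). ∎

## 4 Examples

### 4.1 Errors of a Fixed Angle

Let $\Pi$ be the cyclic shift matrix on $\mathbb R^d$, with one sign changed if necessary so that $\det\Pi=1$. Let $Z=O\Pi O^\top$ with $O$ uniform on $\mathrm O(d)$. This law is isotropic. Since $\operatorname{tr}\Pi=0$, it is centered and $F=\sqrt{2d}$. It is repelling, because

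$$
\beta=-\frac{\|\operatorname{skew}\Pi\|^2}{D\,(2d)^{3/2}}<0 .
$$

For $d=2$ the errors are rotations by $\pm90^\circ$. For $d=3$ they are rotations by $120^\circ$ about a uniform axis.

For $d\in\{2,3\}$ we have $\operatorname{tr}Z=d-F^2/2$ and $\|\operatorname{skew}Z\|^2=F^2(1-F^2/8)$. So (4) becomes

$$
\beta=-\frac{\mathbb EF}8\quad(d=2),\qquad\beta=\mathbb E\Big[\frac2{3F}-\frac F8\Big]\quad(d=3).
$$

On $\mathrm{SO}(2)$, *every* centered, isotropic and separated law is therefore repelling.

On $\mathrm{SO}(3)$ both signs occur. Rotate about a uniform axis by $60^\circ$ with probability $1/3$, and by $180^\circ$ with probability $2/3$. This law is centered and has $\beta=1/(36\sqrt2)>0$, so Theorem 3 applies to it.

### 4.2 Almost Uniform Errors

**Proposition 3.** *For every $d\ge2$, $k\ge1$ and $\epsilon>0$ there is a repelling law $\nu$ with the following properties.*

1. *Its density with respect to Haar measure is at most $1+\epsilon$.*
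2. *Its total variation distance from Haar measure is at most $\epsilon$.*
3. *Every polynomial of degree at most $k$ in the matrix entries has the same mean under $\nu$ as under Haar measure.*

*Proof.* We remove a small ball around $I$ and then repair the moments. Integrals are taken with respect to Haar measure.

Let $\mathcal V$ be the finite-dimensional space of polynomial functions of degree at most $k$ on $\mathrm{SO}(d)$. Let $\Omega=\{F\ge\tau\}$, whose complement has measure $\mathcal O(\tau^D)$. As $\tau\to0$, the form $\int_\Omega\varphi\psi$ on $\mathcal V$ tends to the $L^2$ inner product. So for small $\tau$ there is a unique $\rho\in\mathcal V$ with

$$
\int_\Omega\rho\varphi=\int_{\Omega^c}\varphi\qquad\text{for all }\varphi\in\mathcal V,
$$

and $\sup|\rho|=\mathcal O(\tau^D)$. By uniqueness, $\rho$ is invariant under conjugation by $\mathrm O(d)$.

Let $\nu$ have density $(1+\rho)\mathbf 1_\Omega$. For small $\tau$ this is a probability measure with properties 1–3. It is isotropic and separated, and it is centered by property 3.

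It remains to find the sign of $\beta$. An orthonormal basis $A_1,\dots,A_D$ of the skew-symmetric matrices satisfies $\sum_aA_a^2=-(D/d)I$. Summing the second derivatives of $F(Ze^{tA_a})$ gives the Laplace–Beltrami operator

$$
\Delta F=\frac Dd\,\frac{\operatorname{tr}Z}F-\frac{\|\operatorname{skew}Z\|^2}{F^3}.
$$

Thus $D\beta=\int_\Omega(1+\rho)\Delta F$, and $|\Delta F|\le C/F$.

As $Z\to I$ we have $\|\nabla F\|=\|\operatorname{skew}Z\|/F\to1$. The surface $\{F=\tau\}$ has area of order $\tau^{D-1}$; for $d=2$ it consists of two points. The divergence theorem gives

$$
\int_\Omega\Delta F=-\int_{\{F=\tau\}}\|\nabla F\|\,dS\le-c\,\tau^{D-1}.
$$

On the other hand, $|\int_\Omega\rho\,\Delta F|\le C\tau^D\int_\Omega F^{-1}\le C\tau^D\log(1/\tau)$. The constants in this proof do not depend on $\tau$, so $\beta<0$ for small $\tau$. ∎

Consequently, isotropy, an upper bound on the density, and finitely many Haar moments cannot together guarantee convergence of short-step ReSync below the scale $p^4q\asymp\log n/n$.

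This barrier is not information-theoretic. For a law with a density, a triangle containing an outlier is almost surely inconsistent. If $p^2q^2\ge C\log n/n$, then with high probability the inlier graph is connected and each of its edges lies in a triangle of inliers. Testing triangles, as in the cycle-consistency approach [3], then recovers $X^\star$. For $q=1$ this works when $p\gtrsim(\log n/n)^{1/2}$, whereas the threshold given by Theorems 1 and 2 is $p\asymp(\log n/n)^{1/4}$.

## 5 Conclusion and Discussion of Limitations

On graphs of polynomial degree, $p^4q\asymp\log n/n$ is the worst-case sample complexity of short-step ReSync over admissible outlier laws. The hard laws can be taken arbitrarily close to Haar measure. Among centered, isotropic and separated laws, negative curvature forces this scale, while positive curvature allows $p^2q\asymp\log n/n$.

**Limitations.** Theorem 2 does not apply to Haar measure itself, and we do not claim that the exponent $4$ is necessary there. Its constants depend on the law and may deteriorate as the law approaches Haar measure. It bounds the largest block error, which rules out exact recovery, and it does not address recovery of most blocks.

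Theorem 2 also does not cover steps that move a block by more than a small constant. Such steps can arise from the choice $\mu_0=1/(npq)$ used in the experiments of [1]. Finally, we have not treated subpolynomial degrees or noisy inliers, and we have not optimized any constants.

## References

[1] H. Liu, X. Li and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. *NeurIPS*, 2023. arXiv:2305.15136.

[2] L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. *Information and Inference*, 2013.

[3] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. *Foundations of Computational Mathematics*, 2022.

[4] Y. Shi, C. Wyeth and G. Lerman. Robust group synchronization via quadratic programming. *ICML*, 2022.

[5] S. Li, Y. Shi and G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. *CVPR*, 2024. arXiv:2407.04260.

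[6] T. Maunu and G. Lerman. Depth descent synchronization in SO(D). *International Journal of Computer Vision*, 2023.

[7] R. Hartley, J. Trumpf, Y. Dai and H. Li. Rotation averaging. *International Journal of Computer Vision*, 2013.

[8] B. Eltzner and S. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Annals of Statistics*, 2019.

[9] D. Davis, D. Drusvyatskiy, K. MacPhee and C. Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications*, 2018.

[10] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 2018.

[11] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

[12] S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. *Applied and Computational Harmonic Analysis*, 2022.

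[13] J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. *Algorithmic Learning Theory*, 2018.

[14] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[15] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

## Appendix A. Concentration and Interpolation

We use the matrix Bernstein inequality [14, Theorem 6.1.1]. Let $S_e$ be independent centered $n_1\times n_2$ matrices with $\|S_e\|_{\rm op}\le B$. Let $v$ bound both $\|\sum\mathbb ES_eS_e^\top\|_{\rm op}$ and $\|\sum\mathbb ES_e^\top S_e\|_{\rm op}$. Then

$$
\mathbb P\Big(\Big\|\sum_eS_e\Big\|_{\rm op}\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).
$$

**Lemma 2.** *Let $\Xi$ be an $n\times n$ block matrix with zero diagonal and blocks of fixed size, each of operator norm at most $B$. Suppose that the pairs $(\Xi_{ij},\Xi_{ji})$, $i<j$, are independent, and that each is nonzero with probability at most $\pi$, where $n\pi\ge\log n$. With probability at least $1-n^{-5}$,*

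$$
\|\Xi-\mathbb E\Xi\|_{\rm op}+\max_i\Big\|\sum_j(\Xi_{ij}-\mathbb E\Xi_{ij})\Big\|\le CB\sqrt{n\pi\log n}.
$$

*Proof.* Write $\Xi-\mathbb E\Xi=\sum_eS_e$, with one summand for each unordered pair. The products $S_eS_e^\top$ and $S_e^\top S_e$ are block diagonal and supported on the two endpoints of $e$. So we may take $v=Cn\pi B^2$. The same variance bound holds for each row sum. Apply Bernstein's inequality and a union bound. ∎

Applying Lemma 2 to the observation graph gives $|\mathcal E_i|\le2nq$ for all $i$ with high probability.

Now let $\kappa\le1$, so that $b\ge\sqrt{nq}\ge n^{\alpha/2}$. Let $P$ be the inlier adjacency matrix divided by $b$, and let $J$ be the $n\times n$ matrix with all entries $1/n$. By Lemma 2, with high probability,

$$
\tfrac34b\le|\mathcal A_i|\le2b\quad\text{for all }i,\qquad\|P-J\|_{\rm op}\le n^{-\alpha/5}.\tag{15}
$$

Expanding the Laplacian quadratic form and using (15), we obtain, for every tuple $v$,

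$$
\sum_{ij\in\mathcal A}\|v_i-v_j\|^2\ge\frac b2\sum_i\|v_i-\bar v\|^2.\tag{16}
$$

**Lemma 3.** *Let $T$ be an $n\times n$ block matrix whose blocks are scalars or linear maps on $\mathbb R^{d\times d}$. Suppose that $\|T\|_{\rm op}\le n^{-\alpha/5}$ and $\max_i\sum_j\|T_{ij}\|_{\rm op}\le B$, where $B\ge1$. Then the norm of $T$ with respect to $|\cdot|_m$, and with respect to $N$, is at most $d^2Be^{-2\alpha L/5}$.*

*Proof.* As a scalar matrix, $T$ has $\ell_\infty\to\ell_\infty$ norm at most $dB$. The Riesz–Thorin theorem [15, Theorem 1.1.1] gives

$$
\|T\|_{\ell_m\to\ell_m}\le\|T\|_{\ell_2\to\ell_2}^{2/m}\|T\|_{\ell_\infty\to\ell_\infty}^{1-2/m}\le dB\,e^{-2\alpha L/5}.
$$

Passing between the $\ell_m$ norm and the Frobenius norm inside a block costs a factor of at most $d$. The claim for $N$ follows because $n^{-\alpha/5}\le e^{-2\alpha L/5}$ when $m\ge2$. ∎

## Appendix B. Full Proof of Theorem 4

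SpectrIn commutes with the change of coordinates in Section 2.3. Rescaling the data matrix by a positive number, or adding a multiple of the identity, does not change its leading eigenvectors. We may therefore work with

$$
\frac1n\mathbf 1\mathbf 1^\top+W,\qquad\mathbf 1=(I;\dots;I)\in\mathbb R^{nd\times d},\qquad W_{ij}=\frac{Z_{ij}-\mathbb EZ_{ij}}b .
$$

Lemma 2 gives $\|W\|_{\rm op}\le C\kappa$ with high probability.

### B.1 Powers of the Noise Matrix

Put $x^k=W^k\mathbf 1$. We claim that with high probability

$$
|x^k|_\infty\le\sqrt d\,(C\kappa)^k\qquad\text{for all }k\ge0.\tag{17}
$$

Let $W^{(i)}$ be $W$ with block row and column $i$ set to zero. Put $x^{k,i}=(W^{(i)})^k\mathbf 1$, which is independent of the block row $W_{i\cdot}$. Condition on $x^{k,i}$ and apply the row-sum bound of Lemma 2 to the blocks $Z_{ij}x_j^{k,i}$. A union bound gives, with high probability,

$$
\|W_{i\cdot}x^{k,i}\|\le C\kappa|x^{k,i}|_\infty\qquad\text{for all }i\text{ and all }k\le n .
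$$

Let $a_k=|x^k|_\infty+\max_i\|x^k-x^{k,i}\|$, where the second norm is the Frobenius norm on $\mathbb R^{nd\times d}$. Then $|x^{k,i}|_\infty\le a_k$. We have

$$
x_i^{k+1}=W_{i\cdot}x^{k,i}+W_{i\cdot}(x^k-x^{k,i}),
$$

$$
x^{k+1}-x^{k+1,i}=W(x^k-x^{k,i})+(W-W^{(i)})x^{k,i}.
$$

The $i$-th block of the last term is $W_{i\cdot}x^{k,i}$. Its other blocks are $W_{ji}x_i^{k,i}$, and together they have norm at most $\|W\|_{\rm op}\|x_i^{k,i}\|$. Hence $a_{k+1}\le C\kappa a_k$. Since $a_0=\sqrt d$, this proves (17) for $k\le n$. For $k>n$, use $|x^k|_\infty\le\sqrt{nd}\,\|W\|_{\rm op}^k$ and $\sqrt n\le2^k$.

### B.2 Expansion of the Initializer

Let $\Sigma$ be the diagonal matrix of the $d$ leading eigenvalues. By Weyl's inequality, $\Sigma=I+\mathcal O(\kappa)$. The eigenvector equation reads

$$
\Phi\Sigma-W\Phi=\mathbf 1\Gamma_0,\qquad\Gamma_0=\mathbf 1^\top\Phi/n,\qquad\|\Gamma_0\|_{\rm op}\le1 .
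$$

For small $\kappa$ it follows that $\Phi=\sum_{k\ge0}x^k\Gamma_0\Sigma^{-k-1}$. With $\Gamma=\Gamma_0\Sigma^{-1}$, (17) gives, uniformly in $i$,

$$
\Phi_i=(I+x_i^1)\Gamma+\mathcal O(\kappa^2).
$$

From $\Phi^\top\Phi=nI$ we get $\Gamma^\top\Gamma=I+\mathcal O(\kappa)$. So $\Gamma=SO$, where $O$ is orthogonal and $S=I+\mathcal O(\kappa)$ is symmetric. Therefore

$$
\Phi_iO^\top=I+(S-I)+x_i^1+\mathcal O(\kappa^2).
$$

For small $V$, the orthogonal polar factor of $I+V$ is $I+\operatorname{skew}V+\mathcal O(\|V\|^2)$. So the polar factor of $\Phi_i$ is $(I+\operatorname{skew}x_i^1+\mathcal O(\kappa^2))O$.

The same formulas hold for the second candidate, with the last column of $O$ negated. Exactly one of the two versions of $O$ has determinant $1$. Every block of that candidate lies within $\mathcal O(\kappa)$ of $\mathrm{SO}(d)$ and projects to its polar factor. Every block of the other lies at distance at least $2-\mathcal O(\kappa)$ from $\mathrm{SO}(d)$. So SpectrIn selects the former.

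Since $\operatorname{skew}x_i^1=b^{-1}\sum_j\operatorname{skew}Z_{ij}$, this proves (11). The bound $\delta(U^0)\le C\kappa$ then follows from (17).

### B.3 The Lower Bound

Choose a unit skew-symmetric $A$ with $\mathbb E\langle A,Z\rangle^2>0$, and set $\zeta_{ij}=\langle A,Z_{ij}\rangle$. For $i\ne j$ these variables are centered and bounded by $\sqrt d$. Their variance is $\Theta(q)$, because $p\le1/2$.

Let $\mathcal I=\{1,\dots,\lceil\sqrt n\rceil\}$. The sums $S_i=\sum_{j\notin\mathcal I}\zeta_{ij}$, $i\in\mathcal I$, are independent and have variance $\Theta(nq)$. By the Berry–Esseen theorem, their standardized distribution functions are within $C(nq)^{-1/2}\le Cn^{-\alpha/2}$ of the Gaussian one. The Gaussian tail at $\sqrt{(\alpha/2)\log n}$ is at least $cn^{-\alpha/4}/\sqrt{\log n}$. Hence each of the events $S_i\ge c\kappa b$ and $S_i\le-c\kappa b$ has probability at least $n^{-1/3}$.

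With probability at least $1-2\exp(-n^{1/6})$, each of these two events occurs for some $i\in\mathcal I$. By Bernstein's inequality, with high probability the omitted sums $\sum_{j\in\mathcal I}\zeta_{ij}$ are all

$$
\mathcal O\big((\sqrt n\,q\log n)^{1/2}+\log n\big)=o(\kappa b).
$$

Now (11) gives $\delta(U^0)\ge c\kappa-C\kappa^2$, which suffices for small $\kappa$. ∎

## Appendix C. Full Proof of Theorem 5

For a matrix $V\ne I$, define $\Psi(V)=-\operatorname{skew}V/\|I-V\|$. On an outlier edge with nonzero residual,

$$
\mathcal P_{U_i}(V_{ij})=\Psi(Z_{ij}U_jU_i^\top)\,U_i.\tag{18}
$$

By (A3), $Z\ne I$ almost surely. Also $\|\Psi\|\le1$, and $\mathbb E\Psi(Z)=0$ by (A1). So Lemma 2 gives, with high probability,

$$
\max_i\Big\|\sum_{j\in\mathcal B_i}\Psi(Z_{ij})\Big\|\le C\kappa b.\tag{19}
$$

### C.1 Proof of Lemma 1

We find a bounded function $\omega$ with $\mathbb E\omega(Z)\le C\delta_0$ such that, whenever $\delta(U)\le\delta_0$,

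$$
\|\mathcal P_{U_i}(V_{ij})-\Psi(Z_{ij})U_i\|\le\omega(Z_{ij}).
$$

Write $Z=Z_{ij}$ and $Q=U_jU_i^\top$, so that $\|ZQ-Z\|\le\delta_0$. The left side is always at most $2$. If $F(Z)>\delta_0$, the residual is nonzero and the left side equals $\|\Psi(ZQ)-\Psi(Z)\|$.

*The case $d\ge3$.* The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ lets us take $\omega=2\min\{1,\delta_0/F\}$. By (A3),

$$
\mathbb EF^{-1}=\int_0^\infty\mathbb P(F<t)\,t^{-2}\,dt\le K+1,
$$

so $\mathbb E\omega\le C\delta_0$.

*The case $d=2$.* At the rotation by $\varphi\in(0,2\pi)$, the map $\Psi$ equals $\cos(\varphi/2)$ times a fixed unit matrix. If $F>\delta_0$, the shorter arc from $Z$ to $ZQ$ avoids $I$. So we may take $\omega=2\cdot\mathbf 1\{F\le\delta_0\}+C\delta_0$, and (A3) gives $\mathbb E\omega\le C\delta_0$.

In both cases, Lemma 2 gives $\sum_{j\in\mathcal B_i}\omega(Z_{ij})\le C(nq\delta_0+\kappa b)$ for all $i$ with high probability. Combining this with (19) proves the lemma. ∎

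### C.2 Proof of Part (a)

Apply (16) to the indicator of a set $S$. It shows that at least $b|S||S^c|/(2n)$ inlier edges leave $S$. Integrating over level sets gives, for real numbers $v_i$,

$$
\sum_{ij\in\mathcal A}|v_i-v_j|\ge\frac b{2n}\sum_{i<j}|v_i-v_j| .
$$

Averaging over one-dimensional projections extends this to matrices with the Frobenius norm. Since $\sum_j\|u_i-u_j\|\ge n\|u_i\|$, (7) gives

$$
\sum_{ij\in\mathcal A}\|U_i-U_j\|\ge\frac b4\sum_i\|u_i\|\ge\frac b8\operatorname{dist}_1(X,X^\star).\tag{20}
$$

Now let $\operatorname{dist}_\infty\le cp$. Write $U_i=e^{A_i}R^\star$, with $A_i$ skew-symmetric and $\|A_i\|\le2\|U_i-R^\star\|$. The path $U_i(t)=e^{tA_i}R^\star$, $t\in[0,1]$, has $\delta(U(t))\le4cp$. For small $c$, Lemma 1 gives $|h|_\infty\le b/32$ along it.

The outlier part of $f$ is Lipschitz along the path. For almost every $t$ its derivative is $\sum_i\langle h_i,A_iU_i(t)\rangle$, where we take $V_{ij}=0$ on vanishing residuals. So it changes by at most $(b/16)\operatorname{dist}_1$. Subtracting this from (20) proves (a). ∎

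### C.3 Proof of Part (b)

Fix a unit skew-symmetric $A$. Set $U_i=e^{tA}$ for $i\le n/2$ and $U_i=I$ otherwise. Then $\operatorname{dist}_\infty\le2t$ by (7).

Only the $\lfloor n^2/4\rfloor$ pairs across the two halves contribute to $f(X)-f(X^\star)$. Their contributions are independent, bounded by $t$ in absolute value, and nonzero with probability at most $q$. By (6), each has mean at most

$$
q\big(pt-\tfrac12(1-p)|\beta|t^2+\mathcal O(t^3)\big)\le-\tfrac18|\beta|qt^2,
$$

provided that $t$ and $p/t$ are small enough. By Bernstein's inequality, with high probability the sum deviates from its mean by at most

$$
Ct\sqrt{n^2q\log n}=Cn^2q\,t\,p\kappa/\sqrt n=o(n^2qt^2).
$$

This proves the first claim.

For any $X$, the triangle inequality and the degree bound give

$$
f(X^\star)-f(X)\le\sum_{ij\in\mathcal E}\|U_i-U_j\|\le2nq\operatorname{dist}_1(X,X^\star)\le2nq\sqrt n\,\operatorname{dist}(X,X^\star).
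$$

When $p$ is small enough, we may take $t$ to be a constant in the first claim. A global minimizer then makes the left side $\Omega(n^2q)$, which proves the second claim. ∎

## Appendix D. Full Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

We work on the event (15). By Lemma 3 with $B=3$, we may choose $L$ so that $|(P-J)v|_m\le|v|_m/64$ for all $v$.

The argument uses only $\bar u=0$ and (8), and both are preserved when $u$ is rescaled. So we may assume that $R=1$. For fixed $G$, the map $s\mapsto N(u-sG)$ is convex, so it suffices to treat $s=\theta$. Put $a_i=\|u_i\|$. Then

$$
|a|_m\le1,\qquad|a|_2\le2^{-6},\qquad|a|_\infty\le\Lambda .
$$

*The $\ell_2$ bound.* By (8) and (16),

$$
\frac1n\sum_i\langle u_i,G_i\rangle=\frac1{nb}\sum_{ij\in\mathcal A}\|u_i-u_j\|\ge\frac1{2\Lambda nb}\sum_{ij\in\mathcal A}\|u_i-u_j\|^2\ge\frac{|u|_2^2}{4\Lambda}.
$$

Since $s=2^{-16}/\Lambda$, it follows that

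$$
|u-sG|_2^2\le\Big(1-\frac s{2\Lambda}\Big)2^{-12}+4s^2=\Big(1-\frac s{4\Lambda}\Big)2^{-12}.
$$

Hence $64|u-sG|_2\le1-s/(8\Lambda)$.

*The $\ell_m$ bound.* Let $y=Pa$. Then $|y|_m\le|a|_1+|(P-J)a|_m\le1/32$. By (8),

$$
\langle u_i,e_{ij}\rangle\ge\|u_i-u_j\|-a_j\ge a_i-2a_j,
$$

so $\langle u_i,G_i\rangle\ge\frac34a_i-2y_i$.

If $a_i\ge8y_i+8s$, then $\langle u_i,G_i\rangle\ge a_i/2$, and

$$
\|u_i-sG_i\|^2\le a_i^2-sa_i+4s^2\le(a_i-s/4)^2\le\Big(1-\frac s{4\Lambda}\Big)^2a_i^2 .
$$

Otherwise $\|u_i-sG_i\|\le8y_i+10s$. The vector $(8y_i+10s)_i$ has $|\cdot|_m$-norm at most $1/2$. Summing over both kinds of nodes gives

$$
|u-sG|_m^m\le\Big(1-\frac s{4\Lambda}\Big)^m+2^{-m}\le2\Big(1-\frac s{4\Lambda}\Big)^m .
$$

Here $s$ and $\Lambda$ are constants, while $2^{1/m}\to1$. So $|u-sG|_m\le1-s/(8\Lambda)$ for large $n$. ∎

### D.2 Proof of Proposition 2

Let $F\ge\tau$ almost surely, and take $\delta_1\le\tau/2$. Then no outlier residual vanishes when $\delta=\delta(U)\le\delta_1$, so (18) applies. Set $g_i=\sum_{j\in\mathcal B_i}\Psi(Z_{ij})U_i$. By (19), $|g|_\infty\le C\kappa b$.

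Multiplying all $U_i$ on the right by one rotation multiplies $u$, $h$ and $g$ by that rotation. So we may assume that $U_1=I$. Then $\|U_i-I\|\le\delta$, and (9) gives

$$
\operatorname{sym}u_i=\mathcal O(\delta^2),\qquad U_jU_i^\top=I-\operatorname{skew}(u_i-u_j)+\mathcal O(\delta^2).
$$

*Linearization of one edge.* On bounded sets at distance at least $\tau/2$ from $I$, the map $\Psi$ has bounded first and second derivatives. Taylor's formula gives

$$
\Psi(ZU_jU_i^\top)U_i=\Psi(Z)U_i+H_Z(u_i-u_j)+\mathcal O(\delta^2).
$$

Here, writing $A=\operatorname{skew}V$,

$$
H_Z(V)=-\Psi'(Z)[ZA]=\frac{\operatorname{skew}(ZA)}F-\frac{\langle Z,A\rangle\operatorname{skew}Z}{F^3}.
$$

By (4) and (5), $\mathbb EH_Z(V)=\beta\operatorname{skew}V$.

*Summation over edges.* Let $H_{ij}=H_{Z_{ij}}$ for $ij\in\mathcal B$, and $H_{ij}=0$ otherwise. Put $T=(H-\mathbb EH)/(nq)$. Using $\sum_j(u_i-u_j)=nu_i$ and $|\mathcal B_i|\le2nq$, we obtain

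$$
h_i=g_i+nq\big((1-p)\beta u_i+w_i\big),\qquad w_i=\Big(\sum_jT_{ij}\Big)u_i-(Tu)_i+\mathcal O(\delta^2).
$$

The operator $T$ does not depend on $U$. By Lemma 2, with high probability both $\|T\|_{\rm op}$ and $\max_i\|\sum_jT_{ij}\|_{\rm op}$ are at most $C\sqrt{\log n/(nq)}\le n^{-\alpha/5}$. The degree bound gives $\max_i\sum_j\|T_{ij}\|_{\rm op}\le C$. None of these constants depends on $L$.

By (7) and (12), $\delta^2\le2\Lambda\delta_1N(u)$. Lemma 3 therefore yields

$$
N(w)\le\big(n^{-\alpha/5}+Ce^{-2\alpha L/5}+C\Lambda\delta_1\big)N(u).
$$

Choose $L$ large, then $\delta_1$ small, and then $n$ large. The factor in parentheses is then at most $|\beta|/16$. ∎
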